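# The polynomial-time limit of co-exposure in social networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that wants its users to hear both sides of a debate must choose seed users whose audiences overlap. Tu, Aslay, and Gionis formalized this task as co-exposure maximization and gave a guarantee that deteriorates linearly with the seed budgets. In this paper, we determine what is achievable independently of the budgets. If a fraction $c$ of the users can be co-exposed, then a fraction arbitrarily close to $(1-1/\sqrt e)\,c^2$ can be co-exposed in polynomial time, and improving either the constant or the exponent is **NP**-hard. We also prove a general theorem for any fixed number of campaigns, with seeds that may be shared. For every objective that rewards users according to their exposure counts, capped at a constant, we identify the best value achievable in polynomial time as a function of the optimum. The rewards need not be submodular, concave, or monotone, and the optimal algorithm is always Poisson rounding of one linear program. As a consequence, the optimal approximation ratio for balancing information exposure in the heterogeneous setting is $(e-1)/(2e-1)$.

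## 1 Introduction

Users of social media often encounter only one side of a controversial issue. One proposed remedy is to let the platform seed several campaigns so that users receive a more balanced mix of content [3, 6, 11, 18]. For a single campaign, the computational picture is complete: greedy selection reaches a $1-1/e$ fraction of the optimal audience [13], and doing better is **NP**-hard [9]. With several campaigns, the natural objectives are often not submodular, and no comparable picture is available.

The basic example is *co-exposure maximization* (CoEM), introduced by Tu et al. [18]. It asks for disjoint seed sets, with budgets $k_r\le k_b$, that maximize the expected number of users reached by two campaigns. Tu et al. obtain the ratio $1/((1+2\lceil k_b/k_r\rceil)k_r)$, rule out ratios above $1-1/e$, and ask for a better guarantee. Their bound vanishes as the budgets grow, even when almost every user can be co-exposed.

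In this paper, we ask how large a share of the network an efficient algorithm can promise when a share $c$ is attainable. Throughout, let
$$\kappa=1-1/\sqrt e\approx 0.3935 .$$
We give an algorithm for CoEM that reaches a share $(\kappa-\epsilon)c^2$ for all budgets (Theorem 5.4). Both the constant $\kappa$ and the exponent $2$ are optimal (Theorem 4.1). The square has a simple meaning. The host can efficiently steer both campaigns toward the same population, but within that population it cannot, in the worst case, make them overlap more than they would by chance.

We then show that this principle holds for exposure objectives in general. With each family of rewards we associate a function $\Gamma$, which we call its *Poisson curve*. On instances with optimum $c$, the value $\Gamma(c)$ can be approached in polynomial time (Theorem 5.5) and is **NP**-hard to exceed (Theorem 4.3). The result also gives the exact benefit of enlarging the budgets by any constant factor. We use it to obtain the full curve for co-exposure to any fixed number of campaigns with shared or partisan seeds, and to settle the approximation ratio of the balancing problem of Garimella et al. [11].

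All proofs appear in the supplementary material that follows the references.

## 2 Related work

Our work belongs to the study of filter bubbles under information-propagation models. Aslay et al. [3] maximize a submodular measure of diversity. Garimella et al. [11] maximize the number of users reached by both campaigns or by neither, and prove the ratio $(1-1/e)/2$. Becker et al. [6] extend that problem to more campaigns and reduce densest $k$-subgraph to it. A reduction of the same kind applies to CoEM and, by a result of Manurangsi [14], excludes constant ratios under the exponential time hypothesis. It does not locate the achievable value for a given optimum.

The work technically closest to ours concerns concave coverage. Building on Feige [9], Barman et al. [5], and Dudycz et al. [8], Barman, Fawzi, and Fermé [4] treat one campaign with a non-decreasing, concave, sublinear reward $\varphi$. They show that the optimal ratio is $\inf_x \mathbb E[\varphi(\mathrm{Poi}(x))]/\varphi(x)$. Our gadget is a product version of the partition systems in these papers. Their analysis uses concavity to show that an uneven allocation of the budget does not help. This fails for co-exposure, where concentrating both campaigns in one region is useful. Guruswami and Lee [12] treat one non-monotone reward, unique coverage, up to constant factors. To the best of our knowledge, no exact characterization for general rewards was known.

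Turning the gap of a relaxation into matching hardness follows Raghavendra [16], for constraint satisfaction via unique games, and Vondrák [19], for submodular functions given by oracles. We borrow dummy questions from Feige and Kilian [10], and use them to obtain a mixing property in the spirit of fortification [15]. Our algorithms use reverse-reachable sets [7] and pipage rounding [1].

## 3 Problem definition

**Ingredients.** We are given a directed graph $G=(V,E)$ with $n$ nodes and no loops, and a constant number $q$ of campaigns. Campaign $i$ has edge probabilities $p^i_{uv}$ and a positive integer budget $k_i$, written in unary. When $q=2$ we call the campaigns $r$ (red) and $b$ (blue).

**Propagation model.** We use the independent-cascade model [13]. In a random *possible world*, each edge $(u,v)$ is live for campaign $i$ with probability $p^i_{uv}$, independently across edges and campaigns.

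**Possible-world semantics.** A *sample* consists of a uniformly random node $v$ and a random possible world. It determines sets $A_1,\dots,A_q$, where $A_i$ contains $v$ and all nodes that reach $v$ along edges live for $i$. All objectives are normalized to lie in $[0,1]$.

**Problem 3.1** (CoEM [18]). *Find disjoint $S_r,S_b\subseteq V$ with $|S_r|\le k_r$ and $|S_b|\le k_b$ that maximize*
$$\mathrm{val}(S_r,S_b)=\Pr[S_r\cap A_r\ne\emptyset\ \text{ and }\ S_b\cap A_b\neq\emptyset].$$

For the general problem, fix an integer $t\ge1$ and a finite family $\mathcal R$ of rational-valued *rewards* $R:\mathbb Z_{\ge0}^q\to[0,1]$, where $R(N)$ depends only on the numbers $\min(N_i,t)$. Each node $v$ comes with a reward $R_v\in\mathcal R$, and each campaign with a *pool* $V_i\subseteq V$ of willing seeds.

A *seeding* $s$ asks each $u\in V_i$ to make $s_i(u)\in\mathbb Z_{\ge0}$ posts for campaign $i$. We write $s_i(A)=\sum_{u\in A\cap V_i}s_i(u)$. For a rational constant $\alpha\ge1$, the seeding is *$\alpha$-feasible* if $s_i(V)\le\alpha k_i$ for all $i$.

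**Problem 3.2** (Exposure maximization, EM($\mathcal R$)). *Find a $1$-feasible seeding that maximizes*
$$\mathrm{val}(s)=\mathbb E\big[R_v\big(s_1(A_1),\dots,s_q(A_q)\big)\big].$$

When $t=1$, a reward is an arbitrary function of the set of campaigns that reach the user, and a seeding amounts to a tuple of seed sets. Taking all $V_i=V$ allows shared seeds, as in [6, 11]. Taking disjoint pools models partisan seeds. In CoEM, by contrast, the host must also decide which side each seed takes. For both problems, $\mathrm{opt}$ denotes the optimal value.

## 4 Theoretical analysis

We begin with the limits for CoEM. We say that it is **NP**-hard to distinguish two properties if a polynomial-time reduction maps satisfiable formulas to instances with the first, and unsatisfiable formulas to instances with the second.

**Theorem 4.1.** *For all $\epsilon>0$ and $c\in(0,1]$, it is **NP**-hard to distinguish, for CoEM,*

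*(i) $\mathrm{opt}\ge1-\epsilon$ from $\mathrm{opt}\le\kappa+\epsilon$;*

*(ii) $\mathrm{opt}\ge c-\epsilon$ from $\mathrm{opt}\le(1-e^{-c})^2+\epsilon$.*

Part (i) excludes a guarantee $C\cdot\mathrm{opt}^2$ with $C>\kappa$. Part (ii), with small $c$, excludes $C\cdot\mathrm{opt}^{\gamma}$ for all $C>0$ and $\gamma<2$. For randomized algorithms, these conclusions assume $\mathbf{NP}\not\subseteq\mathbf{BPP}$.

Next we define the general limit. It compares coordinated exposure counts with independent counts of proportional means.

**Definition 4.1** (Profile). *A profile $\Pi$ is a finite set of types $\tau$ with non-negative weights $\beta_\tau$ summing to $1$. Each type has a reward $R_\tau\in\mathcal R$ and a finitely supported distribution $\mu_\tau$ on $\mathbb Z^q_{\ge0}$ with mean vector $\lambda_\tau$. The planted value of $\Pi$ is*
$$\mathrm{pl}(\Pi)=\sum_\tau\beta_\tau\,\mathbb E_{N\sim\mu_\tau}[R_\tau(N)].$$

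**Definition 4.2** (Poisson curve). *Let $\Theta_\alpha$ be the set of non-negative $q\times t$ matrices $\theta$ with $\sum_m m\,\theta_{im}\le\alpha$ for each $i$. Let $Z(\theta,\lambda)$ have coordinates $Z_i=\sum_{m=1}^t mY_{im}$, where the $Y_{im}\sim\mathrm{Poi}(\theta_{im}\lambda_i)$ are independent. Define*
$$\mathrm{po}(\Pi,\theta)=\sum_\tau\beta_\tau\,\mathbb E[R_\tau(Z(\theta,\lambda_\tau))],\qquad \mathrm{po}_\alpha(\Pi)=\max_{\theta\in\Theta_\alpha}\mathrm{po}(\Pi,\theta).$$
*Let $c_{\max}$ be the largest value taken by a reward. For $c\le c_{\max}$, set*
$$\Gamma_\alpha(c)=\inf\{\mathrm{po}_\alpha(\Pi):\mathrm{pl}(\Pi)\ge c\}.$$

We write $\Gamma=\Gamma_1$. The matrix $\theta$ specifies how much of each budget is spent on seeds that post $m$ times. The same matrix must serve all types.

**Lemma 4.2.** *(a) For $\eta\in[0,1]$, we have $|\mathrm{po}(\Pi,\theta)-\mathrm{po}(\Pi,(1-\eta)\theta)|\le qt\eta$. (b) The function $\Gamma_\alpha$ is non-decreasing and convex, and hence continuous below $c_{\max}$.*

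**Theorem 4.3.** *Fix $\mathcal R$, $\alpha\ge1$, $c\le c_{\max}$, and $\epsilon>0$. It is **NP**-hard to distinguish instances of EM($\mathcal R$) with $\mathrm{opt}\ge c-\epsilon$ from instances in which every $\alpha$-feasible seeding has value at most $\Gamma_\alpha(c)+\epsilon$. This holds on two-layer graphs with probabilities in $\{0,1\}$ and budgets above any constant, both when all $V_i=V$ and when the pools are disjoint.*

The rest of the section describes the reduction.

**Label cover.** We use the following consequence of the PCP theorem [2] and parallel repetition [17]; see [9] for the regular form. For every $\delta>0$ there are alphabets $\Sigma',\Sigma$ and degrees $d_U,d_W$ for which the following problem is **NP**-hard. The input is a bipartite graph on $U\cup W$, with degrees $d_U$ on $U$ and $d_W$ on $W$, and a map $\pi_{uy}:\Sigma'\to\Sigma$ for each edge $(u,y)$. Labelings $a^*:U\to\Sigma'$ and $\sigma^*:W\to\Sigma$ *satisfy* this edge if $\pi_{uy}(a^*(u))=\sigma^*(y)$. The task is to distinguish:

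- **Yes:** some labelings satisfy all edges.
- **No:** all labelings satisfy at most a $\delta$ fraction of the edges.

By taking disjoint copies, we assume that $|U|$ exceeds any required constant.

**Parameters.** Fix a profile $\Pi$ with rational weights and probabilities, and let $D\ge1$ bound all counts in its supports. Fix $\eta\le 1/10$ with $1/\eta$ a positive integer. Define the constants
$$h_0=\lceil 2q\alpha D^2/\eta^3\rceil,\quad H=\{h_0\eta^{-4j}:0\le j<\eta^{-4}\},\quad L=\max H,\quad \delta=\eta/(qL)^4,$$
where $j$ ranges over integers. Constants in $O(\eta)$ depend only on $q$, $t$, and an upper bound on $\alpha$.

**Probes.** A *question* is a tuple $Q\in U^L$, and an *answer* is a tuple $a\in(\Sigma')^L$. A *probe* at $y\in W$ picks a uniform position $\nu\in[L]$, lets $Q_\nu$ be a uniform neighbor of $y$, and fills the other positions independently and uniformly from $U$. Its *projection* is $\pi(a)=\pi_{Q_\nu y}(a_\nu)$. If $y$ is uniform, then so is $Q$.

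**Lemma 4.4.** *Let $y\in W$ be uniform, and let $(Q,\pi)$ and $(Q',\pi')$ be independent probes at $y$.*

*(a) Every $f:U^L\to\mathbb R$ satisfies $\mathrm{Var}(\mathbb E[f(Q)\mid y])\le\mathrm{Var}(f(Q))/L$.*

*(b) In the No case, if each question $Q$ has a list $\Lambda(Q)$ of at most $B$ answers, then $\pi(\Lambda(Q))$ meets $\pi'(\Lambda(Q'))$ with probability at most $B^2\delta$.*

**The network.** Every budget equals $k=|U|^L$. There is a *source* node $(i,Q,a)$ for each campaign, question, and answer. Sources have arbitrary rewards, and $V_i$ is any set containing the sources of campaign $i$. The remaining nodes are *followers*. A random follower is described by the following experiment.

1. Pick $y\in W$ and $h\in H$ uniformly. Draw independent probes $(Q_{ij},\pi_{ij})$ at $y$ for $i\in[q]$ and $j\in[h]$. These choices form the *context*.
2. Independently pick a type $\tau$ with probability $\beta_\tau$. The follower has reward $R_\tau$.
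3. Independently for each $\sigma\in\Sigma$, draw $N^\sigma\sim\mu_\tau$ and then, for each $i$, a uniform subset $J_i^\sigma\subseteq[h]$ of size $N_i^\sigma$.
4. Join $(i,Q_{ij},a)$ to the follower whenever $j\in J_i^{\pi_{ij}(a)}$. This edge has probability $1$ for campaign $i$ and $0$ for the others.

The probabilities of the outcomes have a common denominator that is polynomial in $|U|$. We create followers for all outcomes in proportion to these probabilities, so the reduction is deterministic and polynomial. We take enough copies that the number of non-followers plus $q\alpha k$ is at most $\eta n$.

Let $\mathrm{fv}(s)$ be the expected reward of a random follower when seeds placed on followers are ignored. Followers have no outgoing edges, so every $\alpha$-feasible seeding satisfies
$$|\mathrm{val}(s)-\mathrm{fv}(s)|\le\eta. \tag{1}$$

**Good contexts.** Write $s_i(Q,a)$ for the number of posts of campaign $i$ at the source $(i,Q,a)$. Define the *load* $\ell_i(Q)=\sum_as_i(Q,a)$ and, in a given context,
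$$m_{ij}(\sigma)=\sum_{a:\,\pi_{ij}(a)=\sigma}s_i(Q_{ij},a).$$
A context is *good* for $s$ if:

- **(G1)** its questions are distinct;
- **(G2)** $\sum_j\ell_i(Q_{ij})\le(\alpha+\eta)h$ for every $i$;
- **(G3)** for each $\sigma$, at most one pair $(i,j)$ has $m_{ij}(\sigma)>0$.

Since $L\ge2$, two probes have the same question with probability at most $1/|U|$. Thus (G1) fails with probability at most $(qL)^2/|U|\le\eta$.

The next lemma takes the place of concavity. However the budget is allocated, almost no follower sees noticeably more than the average load.

**Lemma 4.5.** *In the No case, for every $\alpha$-feasible seeding, the context is good with probability $1-O(\eta)$.*

**Lemma 4.6.** *In the Yes case, some $1$-feasible seeding, consisting of pairwise disjoint sets of sources, has $\mathrm{fv}(s)\ge\mathrm{pl}(\Pi)-\eta$. In the No case, every $\alpha$-feasible seeding has $\mathrm{fv}(s)\le\mathrm{po}_\alpha(\Pi)+O(\eta)$.*

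## 5 Algorithms

Both algorithms work with $M$ independent samples. Sample $j$ has sets $A^j_1,\dots,A^j_q$ and reward $R^j$. We write $\widehat{\mathrm{val}}$ for the average objective over the samples.

**Lemma 5.1.** *For $\xi\in(0,1)$ and a suitable $M=O(\xi^{-2}\alpha\sum_ik_i\log (n+1))$, with probability at least $1-1/(2n)$ every $\alpha$-feasible seeding satisfies $|\widehat{\mathrm{val}}(s)-\mathrm{val}(s)|\le\xi$.*

**Disjoint seeds.** For CoEM we use the following linear program, in which all variables are non-negative and $i\in\{r,b\}$. The variable $x_{iu}$ selects $u$ for campaign $i$, and $x^j_{iu}$ designates $u$ as the seed that delivers campaign $i$ in sample $j$.
$$
\begin{aligned}
\text{maximize}\quad&\tfrac1M\textstyle\sum_jz_j\\
\text{subject to}\quad&\textstyle\sum_ux_{iu}\le k_i,\qquad x_{ru}+x_{bu}\le1,\\
&x^j_{iu}\le x_{iu}\,\mathbb 1[u\in A_i^j],\qquad\textstyle\sum_ux^j_{iu}=z_j\le1,\\
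&x^j_{ru}+x^j_{bu}\le z_j .
\end{aligned}\tag{2}
$$
The last constraint says that one node cannot deliver both campaigns. The constant $\kappa$ comes from the following inequality.

**Lemma 5.2.** *Color each node $u$ independently: red with probability $r_u$, blue with probability $b_u$, and not at all otherwise. Suppose that $\sum_ur_u=\sum_ub_u=z\le1$ and that $r_u+b_u\le z$ for all $u$. Then both colors appear with probability at least $\kappa z^2$.*

At $z=1$ the bound is approached by one node with $r_u=b_u=1/2$ together with many nodes of tiny probability. The proof of Theorem 4.1(i) realizes this configuration.

Let $F(x)$ be the expectation of $\widehat{\mathrm{val}}$ when each $u$ independently becomes a red seed, a blue seed, or neither, with probabilities $x_{ru}$, $x_{bu}$, and $1-x_{ru}-x_{bu}$. Let $k_{\min}=\min(k_r,k_b)$.

**Lemma 5.3.** *Suppose $k_{\min}\ge6$. From a feasible solution of (2), one can compute in polynomial time a feasible CoEM solution with $\widehat{\mathrm{val}}\ge(1-6/k_{\min})F(x)$.*

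**Algorithm 1: Round-CoEM**

1. Let $p$ be the largest propagation probability, attained by campaign $i$ on the edge $(u,v)$. If $p\le1/(4n^5)$, assign $u$ to $i$ and $v$ to the other campaign, and stop. If there are no edges, return empty sets.
2. Draw samples as in Lemma 5.1, with $\alpha=1$ and $\xi=\epsilon/(64n^{12})$.
3. If $k_{\min}<6/\epsilon$, enumerate the seed set with the smaller budget, choose the other greedily from the remaining nodes, and return the best pair.
4. Otherwise, solve (2) and round the solution by Lemma 5.3.

**Theorem 5.4.** *For every fixed $\epsilon\in(0,1)$, Algorithm 1 runs in polynomial time. With probability at least $1-1/n$, it returns a feasible CoEM solution of value at least $(\kappa-\epsilon)\,\mathrm{opt}^2$.*

The small value of $\xi$ only serves to cover tiny optima. If $\mathrm{opt}\ge c$ is known, then $\xi=\epsilon c^2/4$ suffices.

**General rewards.** For EM($\mathcal R$), the variables are $x_{iu}\ge0$ for $u\in V_i$ and, for each sample $j$, a probability distribution $\mu_j$ on $\prod_i\{0,\dots,k_i\}$:
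$$
\begin{aligned}
\text{maximize}\quad&\tfrac1M\textstyle\sum_j\mathbb E_{N\sim\mu_j}[R^j(N)]\\
\text{subject to}\quad&\textstyle\sum_ux_{iu}\le k_i,\qquad \mathbb E_{N\sim\mu_j}[N_i]=\sum_{u\in A_i^j\cap V_i}x_{iu}.
\end{aligned}\tag{3}
$$
*Poisson rounding* with parameter $\theta$ sets $s_i(u)=\sum_{m=1}^tm\cdot\mathrm{Poi}(\theta_{im}x_{iu})$, with all draws independent. A solution of (3) is itself a profile, and rounding it yields that profile's Poisson value. This gives the counterpart of Theorem 4.3.

**Theorem 5.5.** *Fix $\mathcal R$, $\alpha\ge1$, and $\epsilon\in(0,1)$. There are a constant $K$ and a randomized polynomial-time algorithm with the following property. On every instance of EM($\mathcal R$) with all budgets at least $K$, it returns, with probability at least $1-1/n$, an $\alpha$-feasible seeding of value at least $\Gamma_\alpha(\mathrm{opt}-\epsilon)-\epsilon$. When $t=1$, no condition on the budgets is needed.*

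By Lemma 4.2(b), Theorems 4.3 and 5.5 match at every $c<c_{\max}$. They also match at $c_{\max}$ whenever the curve is continuous there.

## 6 Applications

We first evaluate the curve for co-exposure to $q$ campaigns with shared or partisan seeds.

**Corollary 6.1.** *Let the reward be $1$ if all $q$ campaigns reach the user, and $0$ otherwise. On $[0,1]$, the curve $\Gamma_\alpha$ is the largest convex function below $z\mapsto(1-e^{-\alpha z})^q$.*

For $q=2$ and $\alpha=1$, the curve equals $(1-e^{-c})^2$ up to $c\approx0.56$. It then continues linearly to $(1-1/e)^2\approx0.3996$ at $c=1$. This exceeds $\kappa$, so having to assign sides to the seeds makes the problem strictly harder.

The curve also prices additional seeds. For $q=2$ we have $\Gamma_\alpha(c)\le\alpha^2c^2$. On the other hand, for $z\in[0,1]$,
$$(1-e^{-\alpha z})^2\ge(1-1/e)^2\min(\alpha^2z^2,1)\ge(1-1/e)^2\Big(z-\frac1{4\alpha^2}\Big),$$
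so $\Gamma_\alpha(c)\ge0.29\,c$ when $\alpha\ge c^{-1/2}$. Multiplying the budgets by $\Theta(c^{-1/2})$ is therefore necessary and sufficient to recover a quarter of the original optimum.

Our second application is the heterogeneous balancing problem of Garimella et al. [11]. Two campaigns have given initial seeds, and the host adds at most $k$ seeds in total. The goal is to maximize the expected number of users reached by both campaigns or by neither.

**Corollary 6.2.** *Let $\beta=(e-1)/(2e-1)\approx0.3873$. For every $\epsilon>0$, heterogeneous balancing admits a randomized polynomial-time $(\beta-\epsilon)$-approximation, and a $(\beta+\epsilon)$-approximation is **NP**-hard.*

The algorithm is Cover from [11], and its guarantee follows by tightening their analysis. The hardness result shows that this algorithm is optimal.

## 7 Conclusions

We have shown that the best guarantee for CoEM of the form $C\cdot\mathrm{opt}^\gamma$ has $\gamma=2$ and $C=1-1/\sqrt e$, up to an arbitrarily small loss in $C$. With shared or partisan seeds, the Poisson curve is the polynomial-time limit for every objective based on capped exposure counts.

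Two questions remain. First, for CoEM itself at intermediate $c$, our results place the limit between $\kappa c^2$ and $(1-e^{-c})^2$, which differ by a factor of less than $2.55$. We do not know its exact value. Second, our hardness results treat $c$ as a constant. When $c$ is of order $1/k_b$ or smaller, the guarantee of Tu et al. can be the better one, and the optimal joint dependence on $c$ and the budgets is not determined here.

## Broader impact

This work is theoretical and reports no experiments. Its lower bounds concern worst-case networks, so they do not justify unbalanced exposure on any particular platform. Its algorithms are indifferent to content, and any deployment would need safeguards against spreading false information.

## References

[1] A. Ageev and M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.*, 2004.

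[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.

[3] C. Aslay, A. Matakos, E. Galbrun, and A. Gionis. Maximizing the diversity of exposure in a social network. *ICDM*, 2018.

[4] S. Barman, O. Fawzi, and P. Fermé. Tight approximation guarantees for concave coverage problems. *STACS*, 2021.

[5] S. Barman, O. Fawzi, S. Ghoshal, and E. Gürpınar. Tight approximation bounds for maximum multi-coverage. *Math. Program.*, 2022.

[6] R. Becker, F. Corò, G. D'Angelo, and H. Gilbert. Balancing spreads of influence in a social network. *AAAI*, 2020.

[7] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier. Maximizing social influence in nearly optimal time. *SODA*, 2014.

[8] S. Dudycz, P. Manurangsi, J. Marcinkowski, and K. Sornat. Tight approximation for proportional approval voting. *IJCAI*, 2020.

[9] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.

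[10] U. Feige and J. Kilian. Two-prover protocols: low error at affordable rates. *SIAM J. Comput.*, 2000.

[11] K. Garimella, A. Gionis, N. Parotsidis, and N. Tatti. Balancing information exposure in social networks. *NeurIPS*, 2017. arXiv:1709.01491.

[12] V. Guruswami and E. Lee. Nearly optimal NP-hardness of unique coverage. *SODA*, 2016.

[13] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.

[14] P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest k-subgraph. *STOC*, 2017.

[15] D. Moshkovitz. Parallel repetition from fortification. *FOCS*, 2014.

[16] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? *STOC*, 2008.

[17] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

[18] S. Tu, C. Aslay, and A. Gionis. Co-exposure maximization in online social networks. *NeurIPS*, 2020.

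[19] J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 2013.

# Supplementary material

Proofs follow the order of the statements. Theorems 4.1 and 4.3 rely on Lemmas 4.2 and 4.4–4.6, whose proofs use neither theorem. We repeatedly use the standard fact that a Bernoulli variable and a Poisson variable with the same mean $p$ can be coupled to differ with probability at most $p^2$.

## A Proof of Theorem 4.1

*Proof.* Take $q=2$, $t=1$, the co-exposure reward, and $V_r=V_b=V$.

*(ii)* By continuity we may assume that $c$ is rational. Take $\alpha=1$ and a single type, whose counts are $(1,1)$ with probability $c$ and $(0,0)$ otherwise. Then $\mathrm{pl}(\Pi)=c$ and $\mathrm{po}_1(\Pi)=(1-e^{-c})^2$. In Lemma 4.6, the Yes solution is disjoint and the No bound holds for all seed sets. The claim follows from (1) for small $\eta$.

*(i)* Take $\alpha=1+\eta$ and a single type, whose counts are uniform on $\{(1,0),(0,1)\}$. For a follower, let $\chi(\sigma)\in\{r,b\}$ be the campaign $i$ with $N_i^\sigma=1$. The map $\chi$ is uniform and independent of the context.

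Add a *swing node* $(y,\chi)$ for every $y\in W$ and $\chi:\Sigma\to\{r,b\}$. Join it to all followers with these values of $y$ and $\chi$, with probability $1$ for both campaigns. There are $|W|2^{|\Sigma|}=O(|U|)$ swing nodes, which is at most $\eta k$ for large $|U|$. Set
$$k_r=k_b=k+|W|2^{|\Sigma|}\le\alpha k.$$
Count the swing nodes as non-followers when choosing the number of copies, so that (1) still holds.

In the Yes case, write $a^*(Q)=(a^*(Q_1),\dots,a^*(Q_L))$, and assign $(i,Q,a^*(Q))$ to campaign $i$ for every $Q$. Assign $(y,\chi)$ to the campaign opposite to $\chi(\sigma^*(y))$. These seed sets are disjoint and within budget. Every probe at $y$ projects $a^*(Q)$ to $\sigma^*(y)$. Hence each follower receives campaign $\chi(\sigma^*(y))$ from a source and the other campaign from its swing node. Thus $\mathrm{opt}\ge1-\eta$.

In the No case, fix feasible disjoint seed sets. Lemma 4.5 concerns only the seeds on sources, so it still applies. Condition on a good context, and let
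$$T_i=\{\sigma:m_{ij}(\sigma)>0\text{ for some }j\}.$$
By (G2), $|T_i|\le(1+2\eta)h$. By (G3), each $\sigma\in T_i$ has exactly one such $j$.

The number $X_i=|\{\sigma\in T_i:\chi(\sigma)=i\}|$ is binomial, with mean at most $(1/2+\eta)h$ and variance at most $h/2$. By Chebyshev's inequality, both $X_r$ and $X_b$ are at most $(1/2+2\eta)h$, except with probability $1/(\eta^2h)\le\eta$.

Condition on such a $\chi$. The swing node is now fixed, and it belongs to at most one seed set. Therefore some campaign $i$, determined by $y$ and $\chi$, must arrive from a source if the follower is to be co-exposed. The sets $J_i^\sigma$ with $\chi(\sigma)=i$ are still independent uniform singletons, and the others are empty. So campaign $i$ arrives from a source with probability
$$1-(1-1/h)^{X_i}\le1-e^{-X_i/h}+X_i/h^2\le\kappa+3\eta .$$
Adding the exceptional probabilities and using (1) gives $\mathrm{opt}\le\kappa+O(\eta)$. ∎

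## B Proof of Lemma 4.2

*Proof.* (a) View $Z_i$ as a sum of jumps, of which $Y_{im}$ have size $m$. Deleting each jump independently with probability $\eta$ replaces $\theta$ by $(1-\eta)\theta$. Before the deletion, mark at most $t$ jumps whose sum is at least $\min(Z_i,t)$. If they survive, then $\min(Z_i,t)$ is unchanged. Hence the reward changes with probability at most $qt\eta$.

(b) Monotonicity is immediate. Under a mixture of two profiles, both $\mathrm{pl}$ and $\mathrm{po}(\cdot,\theta)$ are linear. So $\mathrm{po}_\alpha$ of the mixture is at most the corresponding average. Taking infima proves convexity. ∎

## C Proof of Theorem 4.3

*Proof.* Choose $\Pi$ with $\mathrm{pl}(\Pi)\ge c$ and $\mathrm{po}_\alpha(\Pi)\le\Gamma_\alpha(c)+\epsilon/3$. For fixed supports, both quantities are continuous in the weights and probabilities, since $\Theta_\alpha$ is compact. We may therefore make the profile rational while changing each by at most $\epsilon/3$. Now apply Lemma 4.6 and (1) with $\eta$ sufficiently small. ∎

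## D Proof of Lemma 4.4

*Proof.* (a) For uniform $Q$, let $f_\nu(u)=\mathbb E[f(Q)\mid Q_\nu=u]-\mathbb E f$. The variables $f_\nu(Q_\nu)$ are the projections of $f-\mathbb Ef$ onto mutually orthogonal subspaces, so $\sum_\nu\mathbb E[f_\nu^2]\le\mathrm{Var}(f)$. For a probe,
$$\mathbb E[f(Q)\mid y]-\mathbb Ef=\mathbb E[f_\nu(u)\mid y],$$
where $\nu$ is uniform and $u$ is a uniform neighbor of $y$. Square, apply Jensen's inequality, and average over $y$. By regularity, the result is at most $\frac1L\sum_\nu\mathbb E[f_\nu^2]$.

(b) We construct random labelings, with all vertices acting independently. Each $u\in U$ picks a uniform $\nu$ and a uniform question $Q$ with $Q_\nu=u$. It picks $a\in\Lambda(Q)$ uniformly and takes the label $a_\nu$. Each $y\in W$ draws a probe $(Q',\pi')$, picks $a'\in\Lambda(Q')$ uniformly, and takes the label $\pi'(a')$. A vertex whose list is empty takes any label.

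For a uniform edge $(u,y)$, the choices of its endpoints form two independent probes at a uniform $y$. If their projected lists meet, the edge is satisfied with probability at least $1/B^2$. The expected fraction of satisfied edges is at most $\delta$, which proves the claim. ∎

## E Proof of Lemma 4.5

*Proof.* Fix a campaign $i$. Given $h$, each $Q_{ij}$ is uniform, and a uniform question has $\mathbb E[\ell_i(Q)]\le\alpha$. We consider three ranges of loads.

*Loads above $h/\eta$.* By Markov's inequality and a union bound over $j$, such a load occurs with probability at most $\alpha\eta$.

*Loads in $I_h=(\eta^3h,h/\eta]$.* Given $h$, such a load occurs with probability at most
$$h\Pr[\ell_i(Q)\in I_h]\le\eta^{-3}\,\mathbb E\big[\ell_i(Q)\,\mathbb 1[\ell_i(Q)\in I_h]\big].$$
The intervals $I_h$ for $h\in H$ are disjoint. Averaging over $h$ therefore gives at most $\eta^{-3}\alpha/|H|=\alpha\eta$.

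*Loads at most $\eta^3h$.* Fix $h$ and let $f=\ell_i\cdot\mathbb 1[\ell_i\le\eta^3h]$. Then $\mathbb Ef\le\alpha$ and $\mathrm{Var}(f)\le\mathbb E[f^2]\le\alpha\eta^3h$. The probes are independent given $y$. The law of total variance and Lemma 4.4(a) give
$$\mathrm{Var}\Big(\frac1h\sum_jf(Q_{ij})\Big)\le\frac{\mathrm{Var}(f)}h+\frac{\mathrm{Var}(f)}L\le2\alpha\eta^3 .$$
By Chebyshev's inequality, this average exceeds $\alpha+\eta$ with probability at most $2\alpha\eta$.

Thus, except with probability $4q\alpha\eta$, condition (G2) holds and all loads $\ell_i(Q_{ij})$ are at most $\eta^3h\le L$.

For (G3), let $\Lambda(Q)$ contain the answers $a$ such that $s_i(Q,a)>0$ for some $i$ with $\ell_i(Q)\le L$. Then $|\Lambda(Q)|\le qL$. There are at most $(qL)^2$ pairs of probes. By Lemma 4.4(b), the sets $\pi_{ij}(\Lambda(Q_{ij}))$ are pairwise disjoint, except with probability $(qL)^4\delta=\eta$. When all loads are at most $L$, the inequality $m_{ij}(\sigma)>0$ implies $\sigma\in\pi_{ij}(\Lambda(Q_{ij}))$, and (G3) follows. Finally, (G1) fails with probability at most $\eta$. ∎

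## F Proof of Lemma 4.6

*Proof.* In the Yes case, let campaign $i$ post once at $(i,Q,a^*(Q))$ for each $Q$, where $a^*$ is applied coordinatewise. Every probe at $y$ projects this answer to $\sigma^*(y)$. If (G1) holds, the follower's count for campaign $i$ is
$$|J_i^{\sigma^*(y)}|=N_i^{\sigma^*(y)}.$$
Its expected reward in any such context is therefore $\mathrm{pl}(\Pi)$. Hence $\mathrm{fv}(s)\ge\mathrm{pl}(\Pi)-\eta$.

In the No case, condition on a good context and on the type $\tau$. By (G1), the count for campaign $i$ is
$$\sum_{j,\sigma}m_{ij}(\sigma)\,\mathbb 1[j\in J_i^\sigma].$$
By (G3), the indicators with positive coefficients involve distinct labels $\sigma$, even across campaigns. They are therefore independent, and those of campaign $i$ have mean $\lambda_{\tau,i}/h\le D/h$. Capping the coefficients at $t$ does not change the reward. For $m\in[t]$, put
$$\theta_{im}=\frac1h\,\big|\{(j,\sigma):\min(m_{ij}(\sigma),t)=m\}\big|.$$
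By (G2), $\theta\in\Theta_{\alpha+\eta}$. Moreover, $\theta$ depends on the context but not on $\tau$.

Replace the at most $2q\alpha h$ indicators by independent Poisson variables with the same means. This changes the outcome with probability at most $2q\alpha D^2/h\le\eta$, and the resulting counts have the law of $Z(\theta,\lambda_\tau)$. Averaging over $\tau$, the expected reward in this context is at most
$$\mathrm{po}(\Pi,\theta)+\eta\le\mathrm{po}(\Pi,(1-\eta)\theta)+(qt+1)\eta\le\mathrm{po}_\alpha(\Pi)+(qt+1)\eta .$$
Here we used Lemma 4.2(a) and $(1-\eta)(\alpha+\eta)\le\alpha$. By Lemma 4.5, the other contexts contribute $O(\eta)$. ∎

## G Proof of Lemma 5.1

*Proof.* There are at most $(n+1)^{\alpha\sum_ik_i}$ seedings that are $\alpha$-feasible. By Hoeffding's inequality, each violates the bound with probability at most $2e^{-2M\xi^2}$. A union bound completes the proof. ∎

## H Proof of Lemma 5.2

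*Proof.* First let $z=1$. Put $\rho=2-\sqrt e$, and note that $\rho<0.352<1/e$. The function $\phi(w)=(1-w)e^w$ is concave on $[0,1]$ and decreases from $1$ to $0$. We claim that, for $r,b\ge0$ with $m=r+b\le1$,
$$(1-\phi(r))+(1-\phi(b))\ge\rho\,(1-\phi(m)). \tag{4}$$
This is trivial for $m=0$. Otherwise, concavity bounds the left side from below by $2(1-\phi(m/2))$, and
$$\frac{2(1-\phi(m/2))}{1-\phi(m)}=\frac{\int_0^m\frac12e^{-w/2}\,we^w\,dw}{\int_0^mwe^w\,dw}.$$
This is a weighted average of a decreasing function over $[0,m]$, so it is non-increasing in $m$. At $m=1$ it equals $2-\sqrt e$, which proves (4).

Process the nodes one at a time. Let $P_r$, $P_b$, and $P$ be the products of $\phi(r_u)$, $\phi(b_u)$, and $\phi(r_u+b_u)$ over the nodes processed so far. Since $\phi$ decreases, $0\le P\le\min(P_r,P_b)$. Processing $u$ lowers the quantity $P_r+P_b-\rho P$ by
$$P_r(1-\phi(r_u))+P_b(1-\phi(b_u))-\rho P\,(1-\phi(r_u+b_u)),$$
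which is non-negative by (4). The quantity starts at $2-\rho=\sqrt e$, so it never exceeds $\sqrt e$.

After all nodes are processed, we use $\sum_ur_u=\sum_ub_u=1$ to write the probability that some color is missing as
$$\prod_u(1-r_u)+\prod_u(1-b_u)-\prod_u(1-r_u-b_u)=\frac{P_r+P_b-P/e}{e}\le\frac{P_r+P_b-\rho P}{e}\le\frac1{\sqrt e}.$$

For $0<z<1$, color the nodes with probabilities $r_u/z$ and $b_u/z$, and then keep each node's color independently with probability $z$. The first stage produces a red node and a blue node with probability at least $\kappa$. These two nodes are distinct, so both keep their colors with probability $z^2$. The case $z=0$ is trivial. ∎

## I Proof of Lemma 5.3

*Proof.* Each node has a distribution on the labels $\{r,b,0\}$. The function $F$ is computable in polynomial time by inclusion–exclusion on each sample.

Suppose that two nodes $u\ne v$ both give positive probability to two labels $a\neq a'$. Move mass $w$ from $a$ to $a'$ at $u$, and from $a'$ to $a$ at $v$, where $w$ may have either sign. The total mass of each label is preserved. The function $F$ is quadratic in $w$, and the coefficient of $w^2$ is the expectation of
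$$C(a,a')+C(a',a)-C(a,a)-C(a',a'). \tag{5}$$
Here $C$ is the co-exposure indicator of a sample as a function of the labels of $u$ and $v$, with all other labels fixed.

We check that (5) is non-negative, according to what the other nodes deliver in this sample.

- If they deliver both campaigns, then (5) is zero.
- If they deliver neither, then $C(a,a)=C(a',a')=0$.
- If exactly one campaign $i$ is missing and $i\notin\{a,a'\}$, then (5) is zero.
- If exactly one campaign $i$ is missing and $i\in\{a,a'\}$, then (5) equals $\mathbb 1[u\in A_i]+\mathbb 1[v\in A_i]-\mathbb 1[\{u,v\}\cap A_i\ne\emptyset]\ge0$.

So $F$ is convex in $w$, and we can move to an endpoint of the feasible interval without decreasing it. Each move creates a new zero probability and preserves the existing ones. After at most $3n$ moves, each of the three pairs of labels lies in the support of at most one node. At most three nodes then remain undecided, and we give them their best labels.

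We obtain disjoint sets with $\widehat{\mathrm{val}}\ge F(x)$ and $|S_i|\le k_i+3$. Independently for each campaign, remove the excess seeds uniformly at random. A co-exposed sample keeps a designated red seed and a designated blue seed with probability at least $(1-3/k_r)(1-3/k_b)\ge1-6/k_{\min}$. There are polynomially many possible removals, and we take the best. ∎

## J Proof of Theorem 5.4

*Proof.* Write $c=\mathrm{opt}$. With disjoint seeds, co-exposure requires at least one live edge, so $c\le2n^2p$. The solution described in Step 1 has value at least $p/n\ge c/(2n^3)$. If $p\le1/(4n^5)$, then $c\le1/(2n^3)$, and this value is at least $c^2$.

Otherwise, $c\ge p/n>1/(4n^6)$, so $\xi\le\epsilon c^2/4$. Assume the event of Lemma 5.1, and let $\hat c\ge c-\xi$ be the optimum of $\widehat{\mathrm{val}}$.

In Step 3, fixing one optimal seed set leaves a maximum coverage problem. Greedy selection therefore achieves at least $(1-1/e)\hat c\ge\kappa\hat c^2$.

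In Step 4, program (2) has value at least $\hat c$. Indeed, for each co-exposed sample we can designate one red seed and one blue seed, which are distinct, and set $z_j=1$.

Now consider an optimal solution of (2) and a sample $j$. The coloring with probabilities $x^j_{ru},x^j_{bu}$ can be obtained from the coloring that defines $F$ by erasing colors. It gives color $i$ only to nodes in $A^j_i$. By Lemma 5.2 and Jensen's inequality,
$$F(x)\ge\frac\kappa M\sum_jz_j^2\ge\kappa\hat c^2.$$
Lemma 5.3 then yields $\widehat{\mathrm{val}}\ge(1-\epsilon)\kappa\hat c^2$.

In both cases, since $\kappa<1/2$, the true value is at least
$$(1-\epsilon)\kappa(c^2-2\xi)-\xi\ge\kappa c^2-\epsilon c^2/2-2\xi\ge(\kappa-\epsilon)c^2.\qquad∎$$

## K Proof of Theorem 5.5

*Proof.* Fix a rational $\eta\le\epsilon/(5qt)$ with $\eta>0$, and put $K=\lceil t/\eta^3\rceil$ and $k_{\max}=\max_ik_i$. Draw samples as in Lemma 5.1 with $\xi=\eta$, and assume the event of that lemma.

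Program (3) has polynomial size. An optimal seeding gives a feasible solution in which every $\mu_j$ is a point mass, so the program has value at least $\mathrm{opt}-\eta$. An optimal solution defines a profile $\Pi$ with types $(R^j,\mu_j)$, each of weight $1/M$. Since $\mathrm{pl}(\Pi)\ge\mathrm{opt}-\eta$, some $\theta^*\in\Theta_\alpha$ satisfies
$$\mathrm{po}(\Pi,\theta^*)\ge\Gamma_\alpha(\mathrm{opt}-\eta).$$

Obtain $\theta$ by rounding each entry of $(1-\eta)\theta^*$ down to a multiple of $\eta/k_{\max}$. The scaling costs at most $qt\eta$ by Lemma 4.2(a). The rounding lowers each of the $qt$ Poisson means by at most $\eta$, so it also costs at most $qt\eta$.

Apply Poisson rounding with parameter $\theta$. Sums of independent Poisson variables are Poisson, so the counts of sample $j$ have the law of $Z(\theta,\lambda_j)$. Thus $\mathbb E[\widehat{\mathrm{val}}(s)]=\mathrm{po}(\Pi,\theta)$.

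The size $s_i(V)$ has mean at most $(1-\eta)\alpha k_i$ and variance at most $t\alpha k_i$. By Chebyshev's inequality, it exceeds $\alpha k_i$ with probability at most $t/(\eta^2k_i)\le\eta$. Score a draw by $\widehat{\mathrm{val}}$ if it is $\alpha$-feasible, and by zero otherwise. The expected score is at least $\Gamma_\alpha(\mathrm{opt}-\eta)-3qt\eta$. A variable in $[0,1]$ is at least its mean minus $\eta$ with probability at least $\eta$.

The algorithm tries each of the polynomially many grid points in $\Theta_\alpha$ for $\lceil\eta^{-1}\ln(4n)\rceil$ independent draws. It returns the best $\alpha$-feasible draw, or the empty seeding if there is none. Its true value is at least
$$\Gamma_\alpha(\mathrm{opt}-\eta)-(3qt+2)\eta\ge\Gamma_\alpha(\mathrm{opt}-\epsilon)-\epsilon .$$
The failure probability is at most $1/(2n)+1/(4n)$, which leaves $1/(4n)$ for simulating the Poisson variables with finite precision.

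When $t=1$, replacing $s$ by $\min(s,1)$ does not change its value. For each campaign with $k_i<K$, enumerate its seed set and fix $x_i$ to the indicator of that set. The correct guess preserves the lower bound on the value of (3). After the replacement, rounding returns a subset of each guessed set, so these budgets are always respected. The rest of the argument is unchanged. ∎

## L Proof of Corollary 6.1

*Proof.* Let $g(z)=(1-e^{-\alpha z})^q$, and let $\check g$ be its lower convex envelope on $[0,1]$. The envelope is non-decreasing, because it is convex, non-negative, and zero at $0$.

Here $t=1$ and the reward is monotone, so the best choice is $\theta_{i1}=\alpha$ for all $i$. A type with planted reward $z_\tau$ has $\lambda_{\tau,i}\ge z_\tau$ for all $i$. Hence
$$\mathrm{po}_\alpha(\Pi)\ge\sum_\tau\beta_\tau\, g(z_\tau)\ge\check g(\mathrm{pl}(\Pi)).$$
Conversely, the type with counts $(1,\dots,1)$ with probability $z$, and $(0,\dots,0)$ otherwise, has planted value $z$ and Poisson value $g(z)$. A mixture of two such types attains $\check g(c)$. ∎

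## M Proof of Corollary 6.2

*Proof.* Garimella et al. [11] split the objective as $\Omega+\Psi$. The term $\Omega$ counts balanced users that are reached by some initial seed, and it is monotone and submodular in the added seeds (Lemma 2 of their arXiv version). The term $\Psi$ counts the other balanced users, and it is largest when no seed is added.

Cover returns the better of the empty solution and the greedy solution for $\Omega$. Let $X$ be its value and let $S^*$ be optimal. Up to the arbitrarily small error of sampling, $X\ge(1-1/e)\,\Omega(S^*)$ and $X\ge\Psi(S^*)$. The optimum is therefore at most $\big(\frac e{e-1}+1\big)X=X/\beta$.

For hardness, take $q=t=\alpha=1$, a large integer $B$, and two types:

- The first has weight $1-\beta$, reward $\mathbb 1[N\ge1]$, and count $N=1$.
- The second has weight $\beta$, reward $\mathbb 1[N=0]$, and count $N=B^2$ with probability $1/B$ and $N=0$ otherwise.

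Then $\mathrm{pl}(\Pi)\ge1-1/B$, and for $\theta\in[0,1]$,
$$\mathrm{po}(\Pi,\theta)=(1-\beta)(1-e^{-\theta})+\beta e^{-\theta B}.$$
If $\theta\le B^{-1/2}$, this is at most $B^{-1/2}+\beta$. Otherwise it is at most $(1-\beta)(1-1/e)+e^{-\sqrt B}=\beta+e^{-\sqrt B}$. Thus $\mathrm{po}_1(\Pi)\le\beta+B^{-1/2}$.

Approximate the weights by rationals and build the network of Section 4. Let its campaign be blue, with no initial seeds. Add a red campaign with probability $0$ on every edge, whose initial seeds are the followers of the first type. The total budget is $k$.

A follower that is not an added seed is balanced exactly when its reward is $1$. At most $k$ followers are added seeds, so (1) holds for the fraction of balanced users. By Lemma 4.6, this fraction can be at least $1-1/B-O(\eta)$ in the Yes case, and is at most $\beta+B^{-1/2}+O(\eta)$ in the No case, up to the arbitrarily small change in weights. Taking $B$ large and $\eta$ small completes the proof. ∎
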